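\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BP}{\texttt{BoxPoly}}

\title{Sharp Rates for Locally Private Regression\\ with Personalized Public Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of non-parametric regression under semi-feature local differential privacy, in which each user chooses which features to protect. The rate is sharp up to constants for every choice of protected features, all individual budgets in $(0,\infty]$, and every H\"older smoothness. This settles the personalized case left open by Ma, Jia and Yang. When all users protect the same features, it removes their logarithmic factor and closes their gap between $\varepsilon^2$ and $(e^\varepsilon-1)^2$. More generally, each user may place separate budgets on arbitrary, possibly overlapping, groups of features. We show that the contribution of such a user is given by an explicit linear program. The lower bound holds for fully interactive protocols, and a non-interactive estimator, \BP, attains it. With two rounds, the same rate is attained without knowing the smoothness.
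\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), users randomize their records before releasing them \citep{duchi2018}. In non-parametric regression with $d$ features, this has the effect of doubling the dimension \citep{berrett2021,gyorfi2022}. Much of the loss can be avoided if only part of each record is sensitive.

\citet{ma2025} formalized this situation as \emph{semi-feature LDP}. User $i$ protects the label and a chosen set of $s_i$ features with budget $\varepsilon$, and discloses the other features. In the \emph{aligned} case, all users protect the same $s$ features. For $\alpha$-H\"older regression functions with $\alpha\le1$, their lower and upper bounds on the excess risk in this case are
\begin{equation}\label{eq:old}
\big(n(e^\varepsilon-1)^2\big)^{-\frac{2\alpha}{2\alpha+d+s}}\vee n^{-\frac{2\alpha}{2\alpha+d}}
\qquad\text{and}\qquad
\Big(\frac{\log n}{n\varepsilon^2}\Big)^{\frac{2\alpha}{2\alpha+d+s}} .
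\end{equation}
In the \emph{personalized} case, the protected sets differ between users. There they give an upper bound (their Theorem 4.3) and ask whether it is tight.

We show that it is not, and we find the correct rate. Let each user have an individual budget $\varepsilon_i$, and let $\alpha>0$ be arbitrary. Whenever $\sum_i(1\wedge\varepsilon_i)^2>1$, the minimax excess risk has the order of the solution $\Psi$ of
\begin{equation}\label{eq:semirate}
\sum_{i=1}^n(1\wedge\varepsilon_i)^2\,
\min\Big\{\Psi^{\frac{2\alpha+d}{2\alpha}},\ e^{\varepsilon_i}\,\Psi^{\frac{2\alpha+d+s_i}{2\alpha}}\Big\}=1 .
\end{equation}
Otherwise it has order one. This is a special case of a theorem about graded preferences. A user might, for example, ask for strong protection of a diagnosis, weaker protection of age and location together, and an overall cap on the whole record. We call any such list of demands a \emph{privacy profile}. The paper makes three contributions.
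\begin{itemize}
\item We prove a minimax lower bound for arbitrary user-specific profiles and fully interactive protocols (Theorem \ref{thm:lower}). Its main step is an entropy inequality that bounds the information in one user's messages through a linear program.
\item We construct the non-interactive estimator \BP{} and show that it matches the lower bound up to a constant, in expectation and with high probability (Theorem \ref{thm:upper}). The design density is unknown and need not be smooth.
\item We give a two-round rule for choosing the resolution. It attains the same rate, with no logarithmic loss, when $\alpha$ is unknown (Theorem \ref{thm:adapt}).
\end{itemize}

\section{Related Work}

\paragraph{Public Features}
The closest work is \citet{ma2025}. Their Section 6 writes down, without proof, the relation $\sum_i\Psi^{(2\alpha+d+s_i)/(2\alpha)}\ge(e^\varepsilon-1)^{-2}$ as the lower bound to be expected, and notes that their upper bound does not match it. By \eqref{eq:semirate}, this relation gives the right order for bounded $\varepsilon$, but not for large $\varepsilon$. For $\alpha\le1$ and a common budget, the two extreme cases were known. \citet{gyorfi2022} treat $s=d$, sharply for bounded $\varepsilon$, and \citet{zhao2025} treat $s=0$. For discrete distributions, \citet{acharya2020} study a related model in which only the position of a symbol within a block is protected.

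\paragraph{Personalized and Feature-Specific Budgets}
\citet{cai2024} characterize regression rates when servers have different budgets, each applying to whole records. As in their work, our rate solves an equation that sums individual contributions, and our estimator weights the contributions accordingly. A privacy profile is an instance of metric privacy \citep{chatzi2013}. Profiles include per-attribute privacy \citep{ghazi2022} and the coordinate DP of \citet{aliak2024}, whose main notion is Bayesian and is applied to mean estimation and linear regression. \citet{amorino2025} require a separate channel for each coordinate, whereas our mechanisms see the whole record. We know of no earlier sharp regression rate for overlapping group budgets.

\paragraph{Techniques}
Our mechanism extends subset selection \citep{wang2016,ye2018}, which gives the optimal dependence on large $\varepsilon$ for discrete distributions. It selects a product set, using weights as in the exponential mechanism \citep{mcsherry2007}. The lower bound follows \citet{barnes2020} in combining a bound on the Fisher information of an interactive transcript with the van Trees inequality. The entropy argument adapts the proof of Shearer's lemma and its weighted form \citep{chung1986,friedgut2004}. The selection rule compares resolutions in the spirit of \citet{lepski1990}. Logarithmic factors appear in adaptive private density estimation \citep{butucea2020,cai2025}. We avoid them by choosing the resolution in a first round.

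\section{Methodology}

Section \ref{sec:prelim} sets up the problem and the privacy constraint. Section \ref{sec:ess} defines the effective sample size, and Section \ref{sec:est} describes \BP.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
Let $[k]=\{1,\dots,k\}$. For a vector $m$, put $m_S=\prod_{\ell\in S}m_\ell$, with $m_\emptyset=1$. We write $|\cdot|$ for cardinality and for the Euclidean norm. For functions on $[0,1]^d$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue $L_2$, and $\|\cdot\|_\rP$ is the norm of $L_2(\rP_X)$. For a random variable $U$, put $\|U\|_{(q)}=(\E|U|^q)^{1/q}$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and on the parameters $\alpha,c_L,\underline c,\overline c$ of Assumption \ref{asp}. They never depend on $n$ or on the privacy preferences.

The records $V_i=(X_i,Y_i)$, $i\in[n]$, are i.i.d.\ from a law $\rP$ on $[0,1]^d\times[-1,1]$. Other bounded label ranges reduce to this one by scaling. We treat the label as coordinate $0$ of a record. With $f^*(x)=\E[Y\mid X=x]$, the excess least squares risk of $f$ is $\|f-f^*\|_\rP^2$.

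\paragraph{Privacy Profiles}
A \emph{profile} is a map $\rho$ from the subsets of $\{0,\dots,d\}$ to $[0,\infty]$ that vanishes exactly at $\emptyset$ and satisfies
\begin{equation}\label{eq:subadd}
\rho(S)\le\rho(S')+\rho(S'')\qquad\text{whenever }S\subseteq S'\cup S''.
\end{equation}
A \emph{protocol} starts from a public seed $Z_0$, independent of the data, and runs for a finite number of steps. At step $t$, a user $i_t$ determined by $Z_0,\dots,Z_{t-1}$ draws a message $Z_t$ from a kernel that depends on these values and on $V_{i_t}$. Users may speak repeatedly, and all spaces are standard Borel. An estimator is a function of the transcript $Z=(Z_0,Z_1,\dots)$.

\begin{definition}\label{def:priv}
Let $\rho_1,\dots,\rho_n$ be fixed and publicly known profiles. A protocol is \emph{$(\rho_i)$-private} if
\[
\Pr(Z\in E\mid v_1,\dots,v_n)\le e^{\rho_i(S)}\Pr(Z\in E\mid v_1',\dots,v_n')
\]
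for every $i$, every $S$ with $\rho_i(S)<\infty$, every event $E$, and all datasets that differ only in coordinates of record $i$ that belong to $S$.
\end{definition}

Condition \eqref{eq:subadd} loses no generality. Suppose a user assigns positive budgets to any family of groups of coordinates. Since a record can be changed one group at a time, these demands are equivalent to the profile in which $\rho(S)$ is the least total budget of a subfamily covering $S$, or $\infty$ if there is none.

\paragraph{Semi-feature LDP}
If user $i$ protects the features in $S_i\subseteq[d]$, with $s_i=|S_i|$, the profile is
\begin{equation}\label{eq:semi}
\rho_i(S)=\varepsilon_i\quad\text{if }\emptyset\ne S\subseteq S_i\cup\{0\},\qquad
\rho_i(S)=\infty\quad\text{if }S\not\subseteq S_i\cup\{0\}.
\end{equation}
Every sequentially interactive mechanism in Definition 3.1 of \citet{ma2025} satisfies Definition \ref{def:priv} with these profiles and $\varepsilon_i=\varepsilon$. This remains true when the public features are appended to the messages.

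\subsection{Effective Sample Size}\label{sec:ess}

For a profile $\rho$ and a real number $k\ge1$, define
\begin{equation}\label{eq:Gamma}
\gamma=1\wedge\min_{0\le\ell\le d}\rho(\{\ell\}),\qquad
\Gamma(k)=\max_{m\in[1,k]^d}\ \frac1{m_{[d]}}\ \min_{S\subseteq[d]}\Big(\frac{e^{\rho(S)}\,m_S}{k^{|S|}}\Big)^2 .
\end{equation}
The substitution $b_\ell=\log(k/m_\ell)$ turns this into a linear program:
\begin{equation}\label{eq:LP}
\log\big(k^d\Gamma(k)\big)=\max\Big\{\sum_{\ell=1}^d b_\ell-2t\ :\ 0\le b_\ell\le\log k,\ \ \sum_{\ell\in S}b_\ell\le\rho(S)+t\ \text{ for all }S\subseteq[d]\Big\}.
\end{equation}
The constraint for $S=\emptyset$ forces $t\ge0$. Our results say that, on a grid of mesh $1/k$, a user with profile $\rho$ is worth $\gamma^2\Gamma(k)$ unprotected users. Write $\gamma_i,\Gamma_i$ for the quantities belonging to $\rho_i$. For a group of users $G\subseteq[n]$, put
\[
N_G(k)=\sum_{i\in G}\gamma_i^2\,\Gamma_i(k),\qquad \omega_G(k)=\frac{k^d}{N_G(k)},
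\]
and omit the subscript when $G=[n]$.

\begin{proposition}\label{prop:Gamma}
(i) We have $\Gamma(1)=1$, the function $\Gamma(k)$ is non-increasing, and $k^d\Gamma(k)$ is non-decreasing. Hence $N$ is continuous and non-increasing, and
\begin{equation}\label{eq:growth}
(k'/k)^d\le\omega(k')/\omega(k)\le(k'/k)^{2d}\qquad\text{for }1\le k\le k'.
\end{equation}
(ii) Let $S_0\subseteq[d]$. Suppose that $\rho(S)=\varepsilon\wedge\sum_{\ell\in S}\varepsilon^{(\ell)}$ for $S\subseteq S_0\cup\{0\}$ and $\rho(S)=\infty$ otherwise, where all budgets lie in $(0,\infty]$. Then
\[
\Gamma(k)=\frac{e^\varepsilon}{k^{|S_0|}}\wedge\prod_{\ell\in S_0}\Big(1\wedge\frac{e^{\varepsilon^{(\ell)}}}{k}\Big).
\]
In particular, the profile \eqref{eq:semi} has $\gamma_i=1\wedge\varepsilon_i$ and $\Gamma_i(k)=1\wedge e^{\varepsilon_i}k^{-s_i}$.
\end{proposition}

\subsection{The \BP{} Estimator}\label{sec:est}

\paragraph{Partition}
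Fix an integer $k\ge1$ and put $K=k^d$. Divide $[0,1]^d$ into $K$ equal cubes $I_j$, $j\in[k]^d$. Let $j(x)$ be the index of the cube containing $x$, and let $u(x)=kx-j(x)+(1,\dots,1)\in[0,1]^d$ be the position of $x$ within that cube. Let $\psi(u)$ be the vector of all monomials up to a chosen total degree. For a record $v=(x,y)$, let $g(v)\in[-1,1]^D$ list the entries of $\psi(u(x))\psi(u(x))^\top$ and of $y\,\psi(u(x))$.

\paragraph{Privacy Mechanism}
Consider a user with profile $\rho$. Let $m^\circ$ attain the maximum in \eqref{eq:Gamma}, and put $m_\ell=\lceil m^\circ_\ell\rceil\le k$. The message consists of a \emph{box} $A=A_1\times\dots\times A_d$, where $A_\ell\subseteq[k]$ and $|A_\ell|=m_\ell$, together with a sign vector $\sigma_j\in\{-1,1\}^D$ for each $j\in A$. Let
\[
M=\{\ell\in[d]:j_\ell(x)\notin A_\ell\}
\]
be the set of features on which the box misses the record. The user releases $(A,\sigma)$ with probability proportional to
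\begin{equation}\label{eq:mech}
F(A,\sigma\mid v)=
\begin{cases}
e^{-\rho(M)},& M\ne\emptyset,\\[3pt]
\dfrac{1+e^{-\gamma}}2+\dfrac{1-e^{-\gamma}}{2D}\,\langle\sigma_{j(x)},g(v)\rangle,& M=\emptyset.
\end{cases}
\end{equation}
Put $\lambda_\emptyset=(1+e^{-\gamma})/2$, and $\lambda_S=e^{-\rho(S)}$ for $S\ne\emptyset$. The average of $F$ over all messages is
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{S\subseteq[d]}\lambda_S\prod_{\ell\in S}\Big(1-\frac{m_\ell}k\Big)\prod_{\ell\in[d]\setminus S}\frac{m_\ell}k ,
\end{equation}
which does not depend on $v$.

To sample a message, first draw $M$ with probabilities proportional to the terms of \eqref{eq:Lambda}. Then draw $A$ uniformly among the boxes with this set of misses. All signs are fair, with one exception: if $M=\emptyset$, one uniformly chosen entry of $\sigma_{j(x)}$ has mean $\tanh(\gamma/2)$ times the corresponding entry of $g(v)$.

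\begin{proposition}\label{prop:priv}
If $v$ and $v'$ agree outside $S$ and $\rho(S)<\infty$, then $\Pr(A,\sigma\mid v)\le e^{\rho(S)}\Pr(A,\sigma\mid v')$ for every message. Consequently, a protocol in which each user applies \eqref{eq:mech} at most once is $(\rho_i)$-private, even if $k$ depends on earlier messages. For the profiles \eqref{eq:semi}, it satisfies semi-feature LDP.
\end{proposition}

\paragraph{Estimator}
From a message, the curator forms $\zeta_j=\sigma_j$ for $j\in A$ and $\zeta_j=0$ for $j\notin A$. Put
\begin{equation}\label{eq:beta}
B=m_{[d]}=|A|,\qquad \beta=\frac{1-e^{-\gamma}}{2D}\cdot\frac{B}{K\Lambda}.
\end{equation}
We add a subscript $i$ for user $i$. The cell moments $\mu_j=K\,\E[g(V)\one\{X\in I_j\}]$ are estimated from a group $G$ by
\begin{equation}\label{eq:muhat}
\widehat\mu_j=\frac K{\widetilde N}\sum_{i\in G}\frac{\beta_i}{B_i}\,\zeta_{ij},\qquad
\widetilde N=\sum_{i\in G}\frac{\beta_i^2}{B_i}.
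\end{equation}
View a point of $\mathbb R^D$ as a matrix--vector pair $(H,z)$, and let $H_0=\int_{[0,1]^d}\psi\psi^\top\succ0$. If the density of $X$ lies in $[\underline c,\overline c]$, then every $\mu_j$ belongs to the compact set
\[
\mathcal K=\{(H,z):H=H^\top,\ \underline cH_0\preceq H\preceq\overline cH_0,\ \|z\|_\infty\le\overline c\}.
\]
Fix a smooth function $\chi$ that equals one on $\mathcal K$ and has compact support inside $\{\det H\ne0\}$. Let $\Phi(H,z)=\chi(H,z)H^{-1}z$, extended by zero. Then $\Phi$ and its first two derivatives are bounded. The \BP{} estimator is
\begin{equation}\label{eq:est}
\widehat f_{k,G}(x)=\big\langle\psi(u(x)),\ \Phi(\widehat\mu_{j(x)})\big\rangle .
\end{equation}

\section{Theoretical Results}

We state the lower bound in Section \ref{sec:lower} and the matching upper bound in Section \ref{sec:upper}. Section \ref{sec:adapt} treats unknown smoothness. The proofs are in Appendix \ref{app}.

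\subsection{A Minimax Lower Bound}\label{sec:lower}

\begin{assumption}\label{asp}
Let $\alpha>0$, $c_L>0$ and $0<\underline c\le1\le\overline c$, and put $r=\lceil\alpha\rceil-1$. The marginal $\rP_X$ has a density with values in $[\underline c,\overline c]$. The function $f^*$ is $r$ times continuously differentiable, and each partial derivative of order $r$ satisfies $|\partial f^*(x)-\partial f^*(x')|\le c_L|x-x'|^{\alpha-r}$.
\end{assumption}

Let $\mathcal F_\alpha$ be the class of such laws. For $\alpha\le1$, this is the setting of \citet{ma2025}. If $N(1)>1$, let $k_*=k_*(\alpha)>1$ be the unique solution of
\begin{equation}\label{eq:kstar}
k^{2\alpha+d}=N(k)=\sum_{i=1}^n\gamma_i^2\,\Gamma_i(k).
\end{equation}
If $N(1)\le1$, let $k_*=1$. In both cases, define
\[
\Psi=k_*^{-2\alpha}.
\]
Thus $\omega(k_*)\ge\Psi$, with equality if $N(1)>1$.

\begin{theorem}\label{thm:lower}
For all $n$, all profiles $\rho_1,\dots,\rho_n$, every $(\rho_i)$-private protocol and every estimator $\widehat f$,
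\[
\sup_{\rP\in\mathcal F_\alpha}\E\|\widehat f-f^*\|_\rP^2\gtrsim\Psi .
\]
\end{theorem}

The two factors in $\gamma_i^2\Gamma_i(k)$ have different sources. Our hard instances perturb the law of a record in a way that is odd in every coordinate, so the smallest single-coordinate budget limits how visible a perturbation is. This gives $\gamma_i^2$. The factor $\Gamma_i(k)$ bounds how concentrated the posterior law of the user's cell can be.

\subsection{Convergence Rate of \BP}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\widehat f$ be the estimator \eqref{eq:est} with $G=[n]$, $k=\lceil k_*\rceil$ and degree $r$. Its protocol is non-interactive and $(\rho_i)$-private. For every $\rP\in\mathcal F_\alpha$,
\[
\E\|\widehat f-f^*\|_\rP^2\lesssim\Psi .
\]
Moreover, $\|\widehat f-f^*\|_\rP^2\lesssim\Psi$ with probability at least $1-\exp(-k_*^{d/2})$.
\end{theorem}

Hence $\Psi$ is the minimax rate for every collection of profiles, and interaction does not improve it. We now specialize to semi-feature LDP.

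\begin{corollary}\label{cor}
Under the profiles \eqref{eq:semi}, the minimax excess risk over $\mathcal F_\alpha$ has the order of the solution of \eqref{eq:semirate} if $\sum_i(1\wedge\varepsilon_i)^2>1$, and order one otherwise. Suppose further that all budgets equal $\varepsilon$, and that $n_s$ users protect exactly $s$ features. With $\gamma=1\wedge\varepsilon$, the minimax excess risk then has order
\begin{equation}\label{eq:common}
1\wedge\min_{s:\,n_s>0}\Big[\big(n_s\gamma^2e^{\varepsilon}\big)^{-\frac{2\alpha}{2\alpha+d+s}}\vee\big(n_s\gamma^2\big)^{-\frac{2\alpha}{2\alpha+d}}\Big].
\end{equation}
\end{corollary}

We compare this with the bounds of \citet{ma2025}, starting with the personalized case and $\varepsilon\le1$. At resolution $k$, the variance term in their Theorem 4.3 is at least the first quantity below, whereas $\omega(k)$ has the order of the second:
\[
\frac{k^d\log n}{n\varepsilon^2}\cdot\frac1n\sum_{i=1}^nk^{s_i},
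\qquad\qquad
\frac{k^d}{n\varepsilon^2}\cdot\Big(\frac1n\sum_{i=1}^nk^{-s_i}\Big)^{-1}.
\]
The logarithm disappears, and the arithmetic mean of the $k^{s_i}$ becomes their harmonic mean. For instance, let $\varepsilon=1$, let half of the users protect every feature, and let the rest protect only the label. Their bound is then no smaller than $(\log n/n)^{\alpha/(\alpha+d)}$ in order, while the minimax rate is $n^{-2\alpha/(2\alpha+d)}$. By \eqref{eq:common}, under a common budget the best aligned subgroup alone already determines the rate.

Next take the aligned case with $\varepsilon=\kappa\log n$, where $0<\kappa<s/(2\alpha+d)$. The minimax rate is
\[
n^{-\frac{2\alpha(1+\kappa)}{2\alpha+d+s}},
\]
so each of the two bounds in \eqref{eq:old} is improved by a power of $n$. For $\varepsilon\ge1$, the non-private rate is attainable if and only if $e^\varepsilon\gtrsim n^{s/(2\alpha+d)}$.

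\subsection{Selection of $k$}\label{sec:adapt}

The resolution $k_*$ depends on $\alpha$. The tuning rule of \citet{ma2025} handles the same issue by substituting $\alpha=1$. We assume only that $\alpha$ lies in a known interval $[\underline\alpha,\overline\alpha]\subset(0,\infty)$.

Use polynomials of degree $\lceil\overline\alpha\rceil-1$, and put $L=\lfloor\log_2k_*(\underline\alpha)\rfloor$. If $L<17$, output zero. Otherwise, choose disjoint groups of users $G_\star$ and $G_p,G_p'$, $0\le p\le L$, such that for every $p$,
\begin{equation}\label{eq:groups}
N_{G_\star}(2^p)\ge\frac{N(2^p)}4,\qquad
N_{G_p}(2^p)\wedge N_{G'_p}(2^p)\ge\frac{N(2^p)}{16(p+1)^2}.
\end{equation}
Such groups exist by Lemma \ref{lem:groups}, and they depend only on the profiles. In the first round, compute $\widehat f_p=\widehat f_{2^p,G_p}$ and $\widehat f_p'=\widehat f_{2^p,G_p'}$, and set
\[
T_p=\big\langle\widehat f_p-\widehat f_{p-1},\ \widehat f'_p-\widehat f'_{p-1}\big\rangle,\qquad
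\widehat p=\max\{p\in[L]:T_p>2\omega(2^p)\},
\]
with $\max\emptyset=0$. In the second round, query $G_\star$ at resolution $2^{\widehat p}$ and output $\widehat f_{2^{\widehat p},G_\star}$.

\begin{theorem}\label{thm:adapt}
This protocol is $(\rho_i)$-private. For all $\alpha\in[\underline\alpha,\overline\alpha]$ and $\rP\in\mathcal F_\alpha$, its output $\widehat f$ satisfies
\[
\E\|\widehat f-f^*\|_\rP^2\le C\,k_*(\alpha)^{-2\alpha},
\]
where $C$ depends only on $d,\underline\alpha,\overline\alpha,c_L,\underline c,\overline c$.
\end{theorem}

The first-round estimators use small groups, so their error bounds exceed the optimal ones by logarithmic factors. They still suffice for selection, because the errors of two independent copies are nearly orthogonal.

\section{Examples}

\paragraph{One Budget per Feature}
Suppose every user has the profile $\rho(S)=\sum_{\ell\in S}\varepsilon^{(\ell)}$. By Proposition \ref{prop:Gamma},
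\[
N(k)=n\gamma^2\prod_{\ell=1}^d\big(1\wedge e^{\varepsilon^{(\ell)}}/k\big).
\]
A feature is therefore as good as public once its budget exceeds $1\vee\log k_*$. If all budgets are at most one, the rate is $1\wedge(n\gamma^2)^{-\alpha/(\alpha+d)}$, and only the smallest budget matters.

\paragraph{Overlapping Groups}
The variable $t$ in \eqref{eq:LP} cannot be dropped. Let $d=7$, identify the features with the points of the Fano plane, and give budget $\varepsilon$ to each line together with the label. For $S\subseteq[7]$, the value $\rho(S)/\varepsilon$ is the least number of lines covering $S$. One, two and three lines can cover at most $3$, $5$ and $7$ points, and $\rho([7])=3\varepsilon$.

For $k\ge e^{\varepsilon/2}$, the point $b_\ell=t=\varepsilon/2$ is thus feasible, with value $5\varepsilon/2$. It is optimal, since adding the constraints for the seven lines and for $[7]$ gives $4\sum_\ell b_\ell\le10\varepsilon+8t$. Hence
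\[
\Gamma(k)=e^{5\varepsilon/2}k^{-7}.
\]
Dividing the group budgets among single features amounts to imposing $t=0$. The line constraints then give $\sum_\ell b_\ell\le7\varepsilon/3$. That approach loses a factor of at least $e^{\varepsilon/6}$ in effective sample size.

\section{Limitations}

The constants are not optimized and grow exponentially with $d$, and we report no experiments. The estimator uses the bounds $\underline c,\overline c$ and assumes bounded labels. Only pure privacy is treated. As in \citet{ma2025}, the preferences are public and independent of the data. The guarantee also does not prevent inference about a protected feature from correlated features that are less protected; see \citet{aliak2024}.

\appendix

\section{Proofs}\label{app}

\subsection{Proofs of Propositions \ref{prop:Gamma} and \ref{prop:priv}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:Gamma}}]
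(i) At $k=1$, the value of \eqref{eq:LP} is zero. The feasible set grows with $k$, so $k^d\Gamma(k)$ is non-decreasing. Let $k\le k'$ and let $(b,t)$ be feasible for $k'$. Replacing each $b_\ell$ by $b_\ell\wedge\log k$ gives a point feasible for $k$, and lowers the objective by at most $d\log(k'/k)$. Hence $\Gamma(k)\ge\Gamma(k')$. Summing over users gives $(k/k')^dN(k)\le N(k')\le N(k)$. This implies continuity and \eqref{eq:growth}.

(ii) Since $t\ge0$, every feasible point satisfies $\sum_\ell b_\ell-2t\le\rho(S)+(d-|S|)\log k$ for every $S\subseteq[d]$. Thus $\Gamma(k)\le e^{\rho(S)}k^{-|S|}$. The choices $S=S_0$ and $S=\{\ell\in S_0:\varepsilon^{(\ell)}<\log k\}$ give the upper bound.

For the lower bound, take $t=0$, $b_\ell=\log k$ for $\ell\notin S_0$, and $b_\ell=\kappa(\varepsilon^{(\ell)}\wedge\log k)$ for $\ell\in S_0$. Here $\kappa$ is the largest number in $[0,1]$ for which $\sum_{\ell\in S_0}b_\ell\le\varepsilon$. This point is feasible and has the claimed value. The profile \eqref{eq:semi} is the case in which all $\varepsilon^{(\ell)}$ are infinite.
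\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:priv}}]
We may assume $S\ne\emptyset$, so that $\rho(S)\ge\gamma$ by \eqref{eq:subadd}. Fix a message. Let $M,M'$ be its sets of misses for $v,v'$, and let $F,F'$ be the corresponding values of \eqref{eq:mech}. The second expression in \eqref{eq:mech} lies in $[e^{-\gamma},1]$, so $F\le e^{-\rho(M)}\le1$ in all cases.

If $M'=\emptyset$, then $F'\ge e^{-\gamma}\ge e^{-\rho(S)}F$. If $M'\ne\emptyset$, then the inclusion $M'\subseteq M\cup S$ and \eqref{eq:subadd} give
\[
F'=e^{-\rho(M')}\ge e^{-\rho(S)}e^{-\rho(M)}\ge e^{-\rho(S)}F .
\]
The normalizing constant does not depend on the record, so the first claim follows. If each user speaks at most once, the probability of a transcript is a product in which at most one factor involves $v_i$. This gives the second claim. The last claim is the first one with $S=S_i\cup\{0\}$.
\end{proof}

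\subsection{Proof of Theorem \ref{thm:lower}}

The following inequality is the source of the formula for $\Gamma$.

\begin{lemma}[\textbf{Bounding posterior concentration}]\label{lem:entropy}
Let $k\ge1$ be an integer and let $w$ be a probability vector on $[k]^d$. Suppose that $w(j)\le e^{\rho(S)}w(j')$ whenever $\rho(S)<\infty$ and $j,j'$ agree outside $S\subseteq[d]$. Then $\sum_jw(j)^2\le\Gamma(k)$.
\end{lemma}

\begin{proof}
Put $Q=\sum_jw(j)^2$, and let $J=(J_1,\dots,J_d)$ have law $w^2/Q$. With $\mathsf H$ denoting Shannon entropy, define $m\in[1,k]^d$ by
\[
\log m_\ell=\mathsf H(J_\ell\mid J_1,\dots,J_{\ell-1}).
\]
By the chain rule,
\begin{equation}\label{eq:ent}
\log m_{[d]}=\mathsf H(J)=\log Q-2\,\E\log w(J).
\end{equation}
Fix $S\subseteq[d]$ with $\rho(S)<\infty$. Let $R=[d]\setminus S$, and let $\overline w$ be the marginal of $w$ on the coordinates in $R$. Write $j|_R$ for the restriction of $j$ to $R$. Averaging the hypothesis over the $k^{|S|}$ indices $j'$ with $j'|_R=j|_R$ gives
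\[
w(j)\le e^{\rho(S)}k^{-|S|}\,\overline w(j|_R).
\]
Relative entropy is non-negative, so $\E\log\overline w(J|_R)\le-\mathsf H(J|_R)$. Conditioning reduces entropy, so the chain rule gives $\mathsf H(J|_R)\ge\log m_R$. Therefore
\[
\E\log w(J)\le\rho(S)-|S|\log k-\log m_R .
\]
Inserting this into \eqref{eq:ent}, we obtain
\[
Q\le m_{[d]}\Big(\frac{e^{\rho(S)}}{k^{|S|}m_R}\Big)^2=\frac1{m_{[d]}}\Big(\frac{e^{\rho(S)}m_S}{k^{|S|}}\Big)^2 .
\]
This is trivially true when $\rho(S)=\infty$. The vector $m$ does not depend on $S$, so $Q\le\Gamma(k)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $k=\lceil k_*\rceil$ and $K=k^d$.

(\emph{i}) \emph{Hypotheses.}
Fix a smooth non-zero function $\phi$ supported in $[1/4,3/4]$, with $|\phi|\le1$ and $\phi(1-t)=-\phi(t)$. Put
\[
\varphi_j(x)=\prod_{\ell=1}^d\phi(kx_\ell-j_\ell+1),\qquad f_\theta=\sum_{j\in[k]^d}\theta_j\varphi_j,\qquad\theta\in[-\tau,\tau]^K,
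\]
where $\tau=c_0k^{-\alpha}$ and $c_0\le1/2$. The $\varphi_j$ are smooth and have disjoint supports. Hence each derivative of $f_\theta$ of order $r$ is bounded by $C\tau k^r$ and has Lipschitz constant at most $C\tau k^{r+1}$. Its increments are at most
\[
2C\tau k^r(1\wedge k|x-x'|)\le2Cc_0|x-x'|^{\alpha-r}.
\]
Under $\rP_\theta$, let $X$ be uniform and let $Y\in\{-1,1\}$ have conditional mean $f_\theta(X)$. For a small enough constant $c_0$, every $\rP_\theta$ lies in $\mathcal F_\alpha$. Also $d\rP_\theta/d\rP_0=1+yf_\theta(x)$.

(\emph{ii}) \emph{Consequences of privacy.}
Working under $\theta=0$, define
\[
a_{ij}=\E_0[Y_i\varphi_j(X_i)\mid Z],\qquad w_i(j)=\E_0[\one\{X_i\in I_j\}\mid Z].
\]
Let $\rho_i(S)<\infty$, and let $\mathsf T$ be a $\rP_0$-preserving involution of the record space that changes only coordinates in $S$. Write $\mathrm Q(E\mid v)$ for the probability of $\{Z\in E\}$ when $V_i=v$ and the other records are drawn from $\rP_0$. For bounded $h\ge0$, Definition \ref{def:priv} gives
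\[
\int h(v)\mathrm Q(E\mid v)\,d\rP_0
\le e^{\rho_i(S)}\int h(v)\mathrm Q(E\mid\mathsf Tv)\,d\rP_0
=e^{\rho_i(S)}\int h(\mathsf Tv)\mathrm Q(E\mid v)\,d\rP_0 .
\]
Since $E$ is arbitrary, almost surely
\begin{equation}\label{eq:post}
\E_0[h(V_i)\mid Z]\le e^{\rho_i(S)}\,\E_0[h(\mathsf TV_i)\mid Z].
\end{equation}
We use this for finitely many pairs $(h,\mathsf T)$, of two kinds.

First, let $j,j'$ agree outside $S$. Let $\mathsf T$ exchange the $j_\ell$-th and $j'_\ell$-th grid intervals in each coordinate $\ell\in S$, and take $h=\one\{x\in I_j\}$. This gives $w_i(j)\le e^{\rho_i(S)}w_i(j')$. Thus Lemma \ref{lem:entropy} applies to $w_i$ almost surely.

Second, we show that $|a_{ij}|\le\gamma_iw_i(j)$. This is clear if $\gamma_i=1$. Otherwise $\gamma_i=\rho_i(\{\ell\})$ for some $\ell$. Let $\mathsf T$ reflect coordinate $\ell$ within each grid interval if $\ell\ge1$, and let it map $y$ to $-y$ if $\ell=0$. In both cases $\mathsf T$ changes the sign of $y\varphi_j(x)$. Let $a^+$ and $a^-$ be the conditional expectations of the positive and negative parts of $Y_i\varphi_j(X_i)$. By \eqref{eq:post}, $a^\pm\le e^{\gamma_i}a^\mp$. Hence
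\[
|a_{ij}|=|a^+-a^-|\le\tanh(\gamma_i/2)\,(a^++a^-)\le\gamma_iw_i(j).
\]
Together, the two facts give, almost surely,
\begin{equation}\label{eq:info}
\sum_ja_{ij}^2\le\gamma_i^2\,\Gamma_i(k),\qquad\sum_j|a_{ij}|\le1 .
\end{equation}

(\emph{iii}) \emph{Fisher information of the transcript.}
The records are conditionally independent given $Z$. To see this, argue by induction on the step $t$. Given $Z_0,\dots,Z_{t-1}$, the law of the records is a product and the index $i_t$ is fixed. The kernel of $Z_t$ involves only $V_{i_t}$, so conditioning on $Z_t$ changes only that factor.

Consequently, the law of $Z$ under $\theta$ has the following density with respect to its law under $0$:
\[
\E_0\Big[\prod_{i=1}^n\big(1+Y_if_\theta(X_i)\big)\,\Big|\,Z\Big]=\prod_{i=1}^nU_i,
\qquad U_i=1+\sum_j\theta_ja_{ij}\in[\tfrac12,\tfrac32].
\]
The score for $\theta_j$ is $\sum_ia_{ij}/U_i$. Its summands are orthogonal. Indeed, for $i\ne i'$, conditional independence gives
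\begin{align*}
\E_\theta\frac{a_{ij}a_{i'j}}{U_iU_{i'}}
&=\E_0\Big[a_{ij}a_{i'j}\prod_{i''\ne i,i'}U_{i''}\Big]\\
&=\E_0\Big[Y_i\varphi_j(X_i)\,Y_{i'}\varphi_j(X_{i'})\prod_{i''\ne i,i'}\big(1+Y_{i''}f_\theta(X_{i''})\big)\Big]=0 .
\end{align*}
Let $\mathcal I_j(\theta)$ be the Fisher information of $Z$ for $\theta_j$. By \eqref{eq:info},
\begin{equation}\label{eq:fisher}
\sum_j\mathcal I_j(\theta)=\sum_{i=1}^n\E_\theta\frac{\sum_ja_{ij}^2}{U_i^2}\le4N(k).
\end{equation}

(\emph{iv}) \emph{Conclusion.}
Give the $\theta_j$ independent priors with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$. The van Trees inequality \citep{gill1995} states that every estimator satisfies
\[
\E(\widehat\theta_j-\theta_j)^2\ge\big(\E\,\mathcal I_j(\theta)+\pi^2/\tau^2\big)^{-1},
\]
where the expectations include the prior. Its regularity conditions hold because the likelihood is a polynomial in $\theta$ with bounded coefficients and is bounded away from zero.

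Take $\widehat\theta_j=\langle\widehat f,\varphi_j\rangle/\|\varphi_j\|^2$, and note that $\|\varphi_j\|^2\asymp1/K$. Bessel's inequality, the convexity of $t\mapsto1/t$ and \eqref{eq:fisher} give
\[
\E\|\widehat f-f_\theta\|^2\gtrsim\frac1K\sum_j\E(\widehat\theta_j-\theta_j)^2
\ge\Big(\frac4{\omega(k)}+\frac{\pi^2}{\tau^2}\Big)^{-1}.
\]
Finally, $k_*\le k\le2k_*$ gives $\omega(k)\ge\omega(k_*)\ge\Psi$ and $\tau^2\gtrsim\Psi$. The maximal risk is at least the Bayes risk, which proves the theorem.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{app:upper}

Let $f_k(x)=\langle\psi(u(x)),\Phi(\mu_{j(x)})\rangle$. Since $\mu_j\in\mathcal K$, the vector $\Phi(\mu_j)$ solves the least squares normal equations on $I_j$. Hence $f_k$ is the $L_2(\rP_X)$-projection of $f^*$ onto the piecewise polynomials, and
\begin{equation}\label{eq:decomp}
\|\widehat f_{k,G}-f^*\|_\rP^2=
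\underbrace{\|\widehat f_{k,G}-f_k\|_\rP^2}_{\text{stochastic error}}+
\underbrace{\|f_k-f^*\|_\rP^2}_{\text{approximation error}} .
\end{equation}
If the degree is at least $r$, comparison with the Taylor polynomial of $f^*$ on each cell gives
\begin{equation}\label{eq:bias}
\|f_k-f^*\|_\rP^2\lesssim k^{-2\alpha}.
\end{equation}
The norms $\|\cdot\|$ and $\|\cdot\|_\rP$ are equivalent under Assumption \ref{asp}. The next lemma is proved in Section \ref{app:lemmas}. Its constants may also depend on the degree. Part (iii) is needed only for Theorem \ref{thm:adapt}.

\begin{lemma}[\textbf{Bounding stochastic error}]\label{lem:stoch}
Let $G\ne\emptyset$, let $\overline\omega\ge\omega_G(k)$, and put $\eta=\widehat f_{k,G}-f_k$.
\begin{itemize}
\item[(i)] $\E\|\eta\|^2\lesssim\overline\omega$.
\item[(ii)] For $t>0$, with probability at least $1-e^{-t}$, we have $\|\eta\|^2\lesssim\overline\omega\,(1+t/K+\overline\omega t^2/K)$.
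\item[(iii)] Suppose $\overline\omega\le C_0$, and let $q\ge2$. For every fixed $h\in L_2$, with constants that also depend on $q$ and $C_0$,
\[
\big\|\,\|\eta\|\,\big\|_{(q)}\lesssim\sqrt{\overline\omega},\qquad
\|\langle h,\eta\rangle\|_{(q)}\lesssim\|h\|\big(\sqrt{\overline\omega/K}+\overline\omega\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Proposition \ref{prop:priv} gives privacy. If $N(1)\le1$, then $\Psi=1$, and both bounds hold because $\widehat f$ and $f^*$ are bounded.

Otherwise $\omega(k_*)=\Psi\le1$, and \eqref{eq:growth} gives $\omega(k)\le4^d\Psi$. Combine \eqref{eq:decomp}, \eqref{eq:bias} and Lemma \ref{lem:stoch}(i), with $\overline\omega=4^d\Psi$, to get the bound in expectation. For the bound in probability, use part (ii) with $t=k_*^{d/2}\le\sqrt K$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
By Proposition \ref{prop:Gamma}(ii), equation \eqref{eq:kstar} becomes \eqref{eq:semirate} under the substitution $k=\Psi^{-1/(2\alpha)}$. Theorems \ref{thm:lower} and \ref{thm:upper} then give the first claim.

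For a common budget, $N(k)$ is within a factor $d+1$ of $\max_sn_s\gamma^2(1\wedge e^\varepsilon k^{-s})$. Both functions are non-increasing, so replacing one by the other changes $k_*$ by a factor of at most $(d+1)^{1/(2\alpha+d)}$. Thus
\[
k_*\asymp1\vee\max_{s:\,n_s>0}\Big[(n_s\gamma^2e^\varepsilon)^{\frac1{2\alpha+d+s}}\wedge(n_s\gamma^2)^{\frac1{2\alpha+d}}\Big],
\]
which gives \eqref{eq:common}.
\end{proof}

\subsection{Proofs of Results in Section \ref{app:upper}}\label{app:lemmas}

We begin with the moments of a single message.

\begin{lemma}\label{lem:moments}
The vector $\zeta=(\zeta_j)_j\in\mathbb R^{KD}$ produced by \eqref{eq:mech} satisfies
\[
\E[\zeta_j\mid V=v]=\beta\,g(v)\one\{x\in I_j\},\qquad
|\zeta|^2=DB,\qquad
\E\langle a,\zeta\rangle^2\le\frac{\overline cB}K|a|^2\quad\text{for all }a\in\mathbb R^{KD}.
\]
Moreover, $\beta\le1$ and $\beta^2/B\ge\gamma^2\Gamma(k)/(16D^28^d)$.
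\end{lemma}

\begin{proof}
Given $v$, the message has density $F/\Lambda$ with respect to a uniform box carrying independent fair signs. For a fixed box, $F$ is affine in the signs. It depends on them only if $j(x)\in A$, and then only through $\sigma_{j(x)}$. A uniform box contains $j(x)$ with probability $B/K$. This gives the first identity, and the second is immediate.

Under fair signs, a product of two distinct signs is orthogonal to every affine function. Therefore
\[
\E\langle a,\zeta\rangle^2=\sum_j|a_j|^2\Pr(j\in A).
\]
The law of $A$ depends on $v$ only through $j(x)$, and it is equivariant under permutations of $[k]$ in each coordinate. If $j(X)$ were uniform, $\Pr(j\in A)$ would thus be the same for all $j$, and hence equal to $B/K$. Each cell has probability at most $\overline c/K$, so $\Pr(j\in A)\le\overline cB/K$.

Put $\kappa=\min_Se^{\rho(S)}m^\circ_Sk^{-|S|}$, so that $\Gamma(k)=\kappa^2/m^\circ_{[d]}$. From \eqref{eq:Lambda} and $m_\ell\ge m_\ell^\circ$,
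\[
\frac12\le\lambda_\emptyset\le\frac{K\Lambda}B\le\sum_{S\subseteq[d]}e^{-\rho(S)}\frac{k^{|S|}}{m_S}\le\frac{2^d}\kappa .
\]
Since $\gamma/2\le1-e^{-\gamma}\le1$, we get $\gamma\kappa/(4D2^d)\le\beta\le1$. The last claim now follows from $B\le2^dm^\circ_{[d]}$.
\end{proof}

We use two standard inequalities. Let $\xi=\sum_i\xi_i$ be a sum of independent centered Euclidean vectors. Suppose that $|\xi_i|\le b$ and that $\E\langle a,\xi\rangle^2\le\varsigma^2|a|^2$ for all $a$. Integrating Bernstein's inequality gives, for $q\ge2$,
\begin{equation}\label{eq:bern}
\|\langle a,\xi\rangle\|_{(q)}\le C_q(\varsigma+b)|a| .
\end{equation}
Theorem 1.1 of \citet{klein2005}, applied to $|\xi|=\sup_{|a|\le1}\langle a,\xi\rangle$, gives for $x>0$
\[
\Pr(|\xi|\ge\E|\xi|+x)\le\exp\Big(-\frac{x^2}{2\varsigma^2+4b\,\E|\xi|+3bx}\Big).
\]
Hence, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KR}
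|\xi|\le2\E|\xi|+\varsigma\sqrt{2t}+4bt .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:stoch}}]
By Lemma \ref{lem:moments}, $\E\widehat\mu_j=\mu_j$ and $K/\widetilde N\lesssim\overline\omega$. Write
\[
\xi=K^{-1/2}(\widehat\mu_j-\mu_j)_j=\sum_{i\in G}\xi_i,\qquad
\xi_i=\frac{\sqrt K\,\beta_i}{\widetilde NB_i}(\zeta_i-\E\zeta_i).
\]
The same lemma gives
\begin{equation}\label{eq:xi}
|\xi_i|\le\frac{2\sqrt{DK}}{\widetilde N}\lesssim\frac{\overline\omega}{\sqrt K},\qquad
\E\langle a,\xi\rangle^2\le\frac K{\widetilde N^2}\sum_{i\in G}\frac{\beta_i^2}{B_i^2}\cdot\frac{\overline cB_i}K|a|^2=\frac{\overline c\,|a|^2}{\widetilde N}\lesssim\frac{\overline\omega}K|a|^2 .
\end{equation}
Since $\Phi$ is Lipschitz and $\psi$ is bounded, $\|\eta\|\lesssim|\xi|$. Summing the second bound in \eqref{eq:xi} over the $KD$ coordinate vectors gives $\E|\xi|^2\lesssim\overline\omega$, which proves (i). Part (ii) follows from \eqref{eq:KR} and \eqref{eq:xi}.

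For (iii), the assumption $\overline\omega\le C_0$, together with \eqref{eq:bern} and \eqref{eq:xi}, gives
\begin{equation}\label{eq:lin}
\|\langle a,\xi\rangle\|_{(2q)}\lesssim|a|\sqrt{\overline\omega/K}.
\end{equation}
Taking coordinate vectors shows that $\big\|\,|\widehat\mu_j-\mu_j|\,\big\|_{(2q)}\lesssim\sqrt{\overline\omega}$ for every $j$. Put $R=(K^{-1}\sum_j|\widehat\mu_j-\mu_j|^4)^{1/2}$. Minkowski's inequality in $L_{q/2}$, applied to $|\xi|^2$ and to $R^2$, gives
\[
\big\|\,|\xi|\,\big\|_{(q)}\lesssim\sqrt{\overline\omega},\qquad\|R\|_{(q)}\lesssim\overline\omega .
\]
The first of these proves the first bound in (iii).

For the second bound, put $h_j=\sqrt K\int_{I_j}h(x)\psi(u(x))\,dx$. By the Cauchy--Schwarz inequality, $\sum_j|h_j|^2\lesssim\|h\|^2$. We have
\[
\langle h,\eta\rangle=K^{-1/2}\sum_j\big\langle h_j,\ \Phi(\widehat\mu_j)-\Phi(\mu_j)\big\rangle .
\]
Let $a_j=\Phi'(\mu_j)^\top h_j$, so that $|a|\lesssim\|h\|$. The second derivative of $\Phi$ is bounded, so Taylor's formula and the Cauchy--Schwarz inequality give $|\langle h,\eta\rangle-\langle a,\xi\rangle|\lesssim\|h\|R$. Now apply \eqref{eq:lin} and the bound on $R$.
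\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

In this section, constants may depend on $\underline\alpha$ and $\overline\alpha$. Write $\omega_p=\omega(2^p)$. If $L\ge17$, then $k_*(\underline\alpha)\ge2^L$ solves \eqref{eq:kstar} with $\alpha=\underline\alpha$. The monotonicity of $N$ and $\omega$ then gives
\begin{equation}\label{eq:levels}
N(2^p)\ge2^L,\qquad\omega_p\le2^{-2\underline\alpha p}\qquad\text{for }0\le p\le L.
\end{equation}

\begin{lemma}\label{lem:groups}
If $L\ge17$, there are disjoint groups satisfying \eqref{eq:groups}.
\end{lemma}

\begin{proof}
Assign the users independently. Each goes to $G_\star$ with probability $1/2$, and to each of $G_p$ and $G_p'$ with probability $1/(8(p+1)^2)$. These probabilities sum to less than one, and the remaining users are not queried.

Each of the $3(L+1)$ quantities constrained by \eqref{eq:groups} is a sum of independent variables in $[0,1]$. By \eqref{eq:levels}, its mean is at least $2^L/(8(L+1)^2)$. By Chernoff's bound, such a sum falls below half of its mean $\mu$ with probability at most $e^{-\mu/8}$. Hence \eqref{eq:groups} fails with probability at most
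\[
3(L+1)\exp\Big(-\frac{2^L}{64(L+1)^2}\Big)<1 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:adapt}}]
Each user speaks at most once, so Proposition \ref{prop:priv} gives privacy. Let $\Psi=k_*(\alpha)^{-2\alpha}$, and note that $k_*(\alpha)\le k_*(\underline\alpha)$. If $L<17$, then $\Psi\gtrsim1$ and the zero estimator suffices.

Assume $L\ge17$, and put $p_*=\lfloor\log_2k_*(\alpha)\rfloor\le L$. Let $\Delta_p=f_{2^p}-f_{2^{p-1}}$. By \eqref{eq:growth} and \eqref{eq:bias},
\begin{equation}\label{eq:sums}
\sum_{p\le p_*}\omega_p\lesssim\Psi,\qquad
\sum_{p>p_*}\|\Delta_p\|^2\lesssim\Psi,\qquad
\omega_p\le4^{dp}\Psi\quad\text{for }p>p_* .
\end{equation}
The records of $G_\star$ are independent of $\widehat p$. Hence \eqref{eq:groups}, \eqref{eq:decomp} and Lemma \ref{lem:stoch}(i) give
\begin{equation}\label{eq:final}
\E\|\widehat f-f^*\|_\rP^2\lesssim\E\,\omega_{\widehat p}+\E\|f_{2^{\widehat p}}-f^*\|_\rP^2 .
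\end{equation}

(\emph{i}) \emph{Accuracy of $T_p$.}
Put $\eta=\widehat f_p-\widehat f_{p-1}-\Delta_p$, and define $\eta'$ in the same way from the primed groups. These errors are independent, and
\[
T_p-\|\Delta_p\|^2=\langle\Delta_p,\eta+\eta'\rangle+\langle\eta,\eta'\rangle .
\]
Lemma \ref{lem:stoch}(iii) applies to all four estimators with $\overline\omega=16(p+1)^2\omega_p$, which is bounded by \eqref{eq:levels}. Let $2\delta=\underline\alpha\wedge(d/2)$. Using \eqref{eq:levels} again, we obtain
\[
\big\|\,\|\eta\|\,\big\|_{(q)}\lesssim(p+1)\sqrt{\omega_p},\qquad
\|\langle h,\eta\rangle\|_{(q)}\lesssim(p+1)^2\,2^{-2\delta p}\sqrt{\omega_p}\,\|h\|,
\]
and the same bounds for $\eta'$. Apply the second bound with $h=\Delta_p$ and, conditionally on $\eta'$, with $h=\eta'$. Since $(p+1)^3\lesssim2^{\delta p}$, for every fixed $q\ge2$,
\begin{equation}\label{eq:T}
\big\|\,T_p-\|\Delta_p\|^2\big\|_{(q)}\lesssim2^{-\delta p}\sqrt{\omega_p}\,\big(\|\Delta_p\|+\sqrt{\omega_p}\big).
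\end{equation}

(\emph{ii}) \emph{The first term of \eqref{eq:final}.}
We have
\[
\E\,\omega_{\widehat p}\le\omega_{p_*}+\sum_{p_*<p\le L}\omega_p\Pr(T_p>2\omega_p).
\]
If $\|\Delta_p\|^2\ge\omega_p$, the $p$-th summand is at most $\|\Delta_p\|^2$. Otherwise $T_p>2\omega_p$ forces $|T_p-\|\Delta_p\|^2|>\omega_p$. By \eqref{eq:T} and Markov's inequality, this has probability $\lesssim2^{-q\delta p}$. With $q=(2d+1)/\delta$, the summand is then $\lesssim2^{-p}\Psi$ by \eqref{eq:sums}. Summing over $p$ and using \eqref{eq:sums} gives $\E\,\omega_{\widehat p}\lesssim\Psi$.

(\emph{iii}) \emph{The second term of \eqref{eq:final}.}
The dyadic spaces of piecewise polynomials are nested, and $T_p\le2\omega_p$ for $\widehat p<p\le L$. By Pythagoras' theorem,
\[
\E\|f_{2^{\widehat p}}-f^*\|_\rP^2\le\|f_{2^{p_*}}-f^*\|_\rP^2+\overline c\sum_{p=1}^{p_*}\|\Delta_p\|^2\Pr(T_p\le2\omega_p).
\]
The first term on the right is $\lesssim\Psi$ by \eqref{eq:bias}. If $\|\Delta_p\|^2\le4\omega_p$, the $p$-th summand is at most $4\omega_p$. Otherwise $T_p\le2\omega_p$ forces $|T_p-\|\Delta_p\|^2|\ge\|\Delta_p\|^2/2$. By \eqref{eq:T} with $q=2$, this has probability $\lesssim\omega_p/\|\Delta_p\|^2$. In both cases the summand is $\lesssim\omega_p$, so the sum is $\lesssim\Psi$ by \eqref{eq:sums}.

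Both terms of \eqref{eq:final} are therefore $\lesssim\Psi$, which proves the theorem.
\end{proof}

\end{document}
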